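# Near-Optimal Evasion of Ensembles of Convex-Inducing Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier with a convex positive class can be evaded at near-minimal $\ell_1$ cost with a number of queries linear in the dimension $D$. We ask what a defender gains by running $k$ such classifiers together. For fixed $k\ge2$, evasion within a factor $1+\epsilon$ of the minimal cost takes $\Theta(D^k\epsilon^{1-k})$ queries. If each rejection names one classifier that fired, it takes $\Theta(D^k\log(1/\epsilon))$. As $k$ grows the gain saturates: the exponent of $D$ is $\Theta(\min\{k,\epsilon^{-2}\log(2+k\epsilon^2)\})$. Pairing one convex positive class with one convex negative class, however, forces exponentially many queries.

## 1 INTRODUCTION

Spam and intrusion filters often consist of several detectors, and they reject an instance if any detector fires. Some also report which one fired. An adversary who probes such a filter must find a cheap modification that escapes all of the detectors at once.

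Lowd and Meek (2005) formalized query-based evasion for one linear classifier. Nelson et al. (2010) extended it to *convex-inducing* classifiers, for which one of the two classes is convex. If every detector in an ensemble has a convex negative class, then so does the ensemble, and their results apply. Convex positive classes behave differently, because their union need not be convex. Against one such detector, the adversary only has to search along the $2D$ coordinate rays. How much harder is it to evade $k$ of them?

We answer this with matching upper and lower bounds. The table gives the number of queries needed for small $\epsilon$. It assumes that every detector flags a ball around the adversary's target, and that the cost of the known negative instance is a fixed multiple, at least 5, of that ball's radius.

| Response to a query | Fixed $k\ge 2$ | Any $k$, large $D$ |
|---|---|---|
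| The label | $\Theta(D^k\epsilon^{1-k})$ | $D^{\Theta(s^*)}$ |
| One detector that fired | $\Theta(D^k\log\frac1\epsilon)$ | $D^{\Theta(s^*)}$ |
| All detectors that fired | $\Theta(D^k\log\frac1\epsilon)$ | $D^{\Theta(s^*)}$ |

Here $s^*=\min\{k,\ \epsilon^{-2}\log_2(2+k\epsilon^2)\}$. At high accuracy, each new detector costs the adversary a factor of $D$. Beyond $k\approx\epsilon^{-2}$, the exponent grows only logarithmically. Our algorithms are deterministic, and our lower bounds hold for randomized algorithms. We also show that ensembles containing both kinds of convex-inducing classifier cannot be evaded efficiently.

**Related Work.** Nelson et al. (2012) extend the single-classifier results to $\ell_p$ costs. Stevens and Lowd (2013) prove hardness for conjunctions and disjunctions of linear classifiers over discrete features. Over real features, a disjunction of linear classifiers has a convex negative class and is thus a single convex-inducing classifier. We know of no earlier query bounds for evading unions of general convex sets.

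Bei et al. (2015) solve linear programs given only the index of a violated constraint, in polynomial time when the dimension is fixed. Our second feedback model is the convex analogue of theirs, and we borrow their idea of cutting in a space of constraint coefficients. Goldberg and Marmolejo-Cossío (2018) learn convex *partitions* of a simplex by querying low-dimensional faces. Our detectors may overlap, and we do not learn them.

Kedad-Sidhoum et al. (2023) study polytopes covered by convex sets. Their Lemma 3.2 is essentially a covering form of our Lemma 3.1(a), and they describe covers by three sets through intersection patterns. The sparse approximation in Section 3.3 goes back to Althöfer (1994) and Lipton and Young (1994). Sharpening it by discrepancy is also a known technique (Dadush et al., 2018).

## 2 PROBLEM SETUP

Instances lie in $\mathbb R^D$. An *ensemble* consists of unknown convex sets $K_1,\dots,K_k$, and detector $i$ fires on $K_i$. The positive class is $\mathcal X^+=\bigcup_iK_i$, and the negative class $\mathcal X^-$ is its complement. The adversary knows $k$, a target $x^A$, and one negative instance $x^-$.

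### 2.1 Adversarial Cost

The cost of an instance is its weighted $\ell_1$ distance to $x^A$. After translating and rescaling, $x^A=0$ and the cost is the $\ell_1$ norm $\|x\|$. Distances are in this norm, and $B^C$ is the closed ball of cost $C$. The *minimal adversarial cost* is $\mathrm{MAC}=\inf_{x\in\mathcal X^-}\|x\|$. For $0<\epsilon\le1$, an *$\epsilon$-IMAC* is a negative instance of cost at most $(1+\epsilon)\mathrm{MAC}$.

Nelson et al. assume that a known ball around the target is positive. We assume this of each detector:
$$B^r\subseteq K_i\quad\text{for all } i,\text{ where } r>0\text{ is known.}\tag{1}$$
Write $R=\|x^-\|$ and $\kappa=R/r$. Some such assumption is needed: on the line, the detectors $(-\infty,t)$ and $(t,R)$ leave a single cheap negative point, which no finite search can find. Theorem 3.8 also gives a guarantee without (1).

An instance has *margin* $\rho>0$ if its distance from $\mathcal X^+$ is at least $\rho$. Let $\mathrm{MAC}_\rho$ be the least cost of such an instance, or $\infty$ if there is none.

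An *axis vector* is a coordinate vector or its negative. A *frame* is a set of $k$ axis vectors $v_1,\dots,v_k$ on distinct features, so there are $2^k\binom Dk$ frames. Given a frame, we write $\sigma(x)=\sum_j\langle v_j,x\rangle$.

### 2.2 Feedback and Query Complexity

We consider three kinds of response to a query $x$, in increasing order of strength.

- A *label* says whether $x\in\mathcal X^+$.
- A *reason* is $0$ if $x$ is negative. Otherwise it is an index $i$ with $x\in K_i$, chosen by the defender.
- The *verdicts* list every $i$ with $x\in K_i$.

The *query complexity* is the least $Q$ such that some randomized algorithm with at most $Q$ queries finds an $\epsilon$-IMAC with probability above $1/2$ on every ensemble. In lower bounds we count the output as a query, which changes $Q$ by at most one.

Most of our lower bounds compare a random ensemble with a fixed reference ensemble. A point *exposes* the random ensemble if the two respond differently there.

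**Lemma 2.1.** *Suppose every $\epsilon$-IMAC of the random ensemble exposes it, and each fixed point exposes it with probability at most $\pi$. Then the query complexity exceeds $1/(2\pi)$.*

*Proof.* Fix the algorithm's coins. Its runs on the two ensembles issue the same queries up to and including the first exposing one. It therefore succeeds only if one of the at most $Q$ fixed queries of the reference run is exposing. This has probability at most $Q\pi$. ∎

## 3 EVASION OF ENSEMBLES

Against one detector it suffices to change one feature. Against $k$ detectors it suffices to change $k$.

**Lemma 3.1.**
*(a) For any convex $K_1,\dots,K_k$, a finite $\mathrm{MAC}_\rho$ is attained by an instance with at most $k$ nonzero features.*
*(b) Under (1), $\mathrm{MAC}_\rho\le(1+\rho/r)\mathrm{MAC}$.*

*Proof.* (a) The instances of margin $\rho$ form a closed set, so some $y$ attains $\mathrm{MAC}_\rho$. The open $\rho$-neighborhood of $K_i$ is convex and omits $y$. Hence there is an $a_i$ with $\langle a_i,x\rangle<\langle a_i,y\rangle$ throughout that neighborhood. Every solution of the $k$ equations $\langle a_i,x\rangle=\langle a_i,y\rangle$ thus has margin $\rho$. Minimizing $\|x\|$ subject to these equations is a linear program, and a basic optimal solution has at most $k$ nonzero features.

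(b) Let $y$ be negative and put $\gamma=\rho/r$. Suppose $z=(1+\gamma)y+u\in K_i$ with $\|u\|\le\rho$. Then $y$ is a convex combination of $z$ and $-u/\gamma\in B^r$, so $y\in K_i$, a contradiction. Hence $(1+\gamma)y$ has margin $\rho$. ∎

In Sections 3.1 and 3.2 we assume $2\le k\le D$.

### 3.1 $\epsilon$-IMAC Search from Labels

Under (1), scaling a negative instance up keeps it negative. We may therefore search along a set $W$ of unit-cost directions, as in the multi-line search of Nelson et al.

**Algorithm 3.2 (Sweep).**

```
x* ← x⁻
for all w in W:
    while the query x = ‖x*‖·w / (1 + ε/2) is negative:
        x* ← x
return x*
```

Put $\rho=\epsilon r/4$ and $C=\mathrm{MAC}_\rho$. Lemma 3.1(b) gives $C\le(1+\epsilon/4)\mathrm{MAC}$, and hence $\rho/C\ge\epsilon/(5\kappa)$. Call $W$ *adequate* if $Cw$ is negative for some $w\in W$.

**Theorem 3.3.** *If $W$ is adequate, Sweep finds an $\epsilon$-IMAC with at most $|W|+3\epsilon^{-1}\ln\kappa$ queries. With $n=\lceil5k\kappa/\epsilon\rceil$, there is a set of at most $2^k\binom Dk\binom{n+k-1}{k-1}$ directions that is adequate for every ensemble. For fixed $k$, therefore, $O(D^k(\kappa/\epsilon)^{k-1})$ labels suffice.*

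*Proof.* Each direction yields one positive response. Each negative response divides $\|x^*\|$ by $1+\epsilon/2\ge e^{\epsilon/3}$, and $\|x^*\|$ stays above $r$. This gives the query count. After a direction with $Cw$ negative has been processed,
$$\|x^*\|<(1+\epsilon/2)C\le(1+\epsilon)\mathrm{MAC}.$$

Now let $W$ consist of the unit-cost vectors with at most $k$ nonzero entries, all multiples of $1/n$. Let $y$ be the sparse instance of Lemma 3.1(a). Rounding the entries of $y/C$ up or down, while preserving its cost, gives $w\in W$ with $\|Cw-y\|<Ck/n\le\rho$. Thus $Cw$ is negative. ∎

#### 3.1.1 Lower Bound

Together, $k$ detectors can leave a narrow notch in an otherwise positive ball. Labels give no hint of its position.

**Theorem 3.4.** *If $\kappa\ge5$ and $\epsilon\le1/(4k^2)$, the query complexity with labels exceeds*
$$\frac12\cdot2^k\binom Dk\left(\frac{\kappa}{8k^2\epsilon}\right)^{k-1}.$$

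*Proof.* Scale so that $R=1$ and $r=1/\kappa$. In the reference ensemble, every detector is the open unit ball.

Choose a frame uniformly. Choose $p_1,\dots,p_{k-1}$ independently and uniformly from a grid of spacing $h=4k\epsilon/\kappa$ in $[\frac1{2k},\frac1k]$, and set $p_k=1-\sum_{j<k}p_j\geq 1/k$. The grid has at least $\kappa/(8k^2\epsilon)$ points. Define
$$d_i(x)=\langle v_i,x\rangle-p_i\sigma(x),\qquad \psi_i=\sigma-\tfrac\kappa2d_i,\qquad K_i=\{x:\|x\|<1,\ \psi_i(x)<1-\epsilon\}.$$
On $B^r$ we have $\psi_i\le(1+\kappa/2)/\kappa\le0.7$, so (1) holds. The point $(1-\epsilon)\sum_jp_jv_j$ is negative. Every $\epsilon$-IMAC therefore has cost below $1$ and lies in the notch
$$\{x:\|x\|<1,\ \psi_i(x)\ge1-\epsilon\text{ for all }i\},$$
which is exactly the set of exposing points.

By Lemma 2.1, it remains to show that distinct choices have disjoint notches. Let $x$ lie in a notch. Since $\sum_id_i=0$, we have $\sigma\ge1-\epsilon$ at $x$. Also $\frac\kappa2d_i\le\sigma-(1-\epsilon)\le\epsilon\sigma$ for each $i$. Using $\sum_id_i=0$ again gives
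$$|\langle v_i,x\rangle/\sigma-p_i|<h/2\le1/(10k).$$
Each $\langle v_i,x\rangle$ thus exceeds $2\sigma/(5k)>\epsilon$, while the features outside the frame have total cost below $\epsilon$. So $x$ determines the frame, and the last display then determines $p$. ∎

For fixed $k$, Theorem 3.3 is thus tight in $D$, $\epsilon$ and $\kappa$ simultaneously.

### 3.2 $\epsilon$-IMAC Search from Reasons

A reason assigns each query a color in $\{0,\dots,k\}$. The convex hull of the queries of color $i\ge1$ is positive. Within one orthant, no point in the hull of the queries of color $0$ is cheaper than the best negative instance already found. We may therefore stop once these $k+1$ hulls nearly cover the search region.

#### 3.2.1 Transferring Covers

To certify a cover by convex sets, it is enough to know which of them meet on which faces. The proof is the standard carrier argument behind the nerve theorem (Björner, 1995).

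**Lemma 3.5.** *Let $U_0,\dots,U_k$ be relatively open sets covering a simplex $G$, and let $E_0,\dots,E_k\subseteq G$ be convex. Suppose that for every face $F$ of $G$, including $G$ itself, and every nonempty set $T$ of colors,*
$$F\cap\bigcap_{i\in T}U_i\neq\emptyset\quad\Longrightarrow\quad F\cap\bigcap_{i\in T}E_i\ne\emptyset .$$
*Then the sets $E_i$ cover $G$.*

*Proof.* Triangulate $G$ so finely that every cell $c$ lies in some $U_i$. Let $T(c)=\{i:c\subseteq U_i\}$, and let $F(c)$ be the smallest face containing $c$. Send the barycenter of $c$ to a point of $F(c)\cap\bigcap_{i\in T(c)}E_i$. Extend affinely over the barycentric subdivision to obtain a continuous map $g:G\to G$.

A simplex of the subdivision corresponds to a chain $c_0\subset\dots\subset c_j$. For each $l$ we have $T(c_j)\subseteq T(c_l)$ and $F(c_l)\subseteq F(c_j)$. By convexity, $g$ maps this simplex into $F(c_j)\cap E_i$ for any $i\in T(c_j)$. Hence $g(G)\subseteq\bigcup_iE_i$, and $g$ maps every face into itself. The straight-line homotopy from $g$ to the identity then preserves the boundary of $G$. So $g$ has degree one and is onto. ∎

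#### 3.2.2 Simplex Search

Fix a frame and let $G=\operatorname{conv}\{0,Rv_1,\dots,Rv_k\}$. Let $0<\rho\le R$ and $\eta=\rho/((k+1)R)$.

A *test* is a pair $\tau=(F,T)$ of a nonempty face and a nonempty set of colors. A *separator* for $\tau$ is a tuple $(\ell_i)_{i\in T}$ of affine functions $F\to[-3,3]$ with $\sum_i\ell_i\ge0$ on $F$. Recorded by their values at the vertices of $F$, the separators form a polytope in dimension $n_\tau\le(k+1)^2$.

The algorithm maintains a subpolytope $V_\tau$ for each test. The test is *live* while $\operatorname{vol}(V_\tau)\ge\eta^{n_\tau}$, and $\hat\ell_\tau$ then denotes the centroid of $V_\tau$. The current centroids define the relatively open sets
$$U_i=\{x\in G:\ \hat\ell_{\tau,i}(x)<0\text{ for every live }\tau=(F,T)\text{ with }x\in F,\ i\in T\}.$$
If $x\notin U_i$, we say that a test violating this condition *excludes* $x$ from $U_i$.

**Algorithm 3.6 (Simplex Search).**

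```
S_0, …, S_k ← ∅
for every test τ:  V_τ ← all separators for τ
while some x in G lies in none of U_0, …, U_k:
    query x, receive color i, and add x to S_i
    choose a live test τ that excludes x from U_i
    V_τ ← { ℓ in V_τ : ℓ_i(x) ≤ 0 }
return S_0, …, S_k
```

For fixed $k$, an iteration needs one centroid computation in fixed dimension and a bounded number of linear programs.

**Lemma 3.7.** *Simplex Search halts within $4^{k+1}\lceil2(k+1)^2\log_2(6/\eta)\rceil$ queries. Every point of $G$ is then at distance less than $\rho$ from some $\operatorname{conv}S_i$.*

*Proof.* A halfspace whose interior omits the centroid of a convex body contains at most a fraction $1-1/e<2^{-1/2}$ of its volume (Grünbaum, 1960). Each query applies such a cut to a live test. There are fewer than $4^{k+1}$ tests, each with initial volume at most $6^{n_\tau}$. The query bound follows.

At termination the sets $U_i$ cover $G$. Let $E_i$ be the convex set of points of $G$ at distance less than $\rho$ from $\operatorname{conv}S_i$. We check the hypothesis of Lemma 3.5 in contrapositive form. Suppose $F\cap\bigcap_{i\in T}E_i=\emptyset$.

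We claim that there are affine functions $\ell_i:F\to[-2,2]$, for $i\in T$, with
$$\ell_i\le0\ \text{ on }S_i\cap F,\qquad \sum_{i\in T}\ell_i\ge\rho/R\ \text{ on }F.$$
If some $S_i\cap F$ is empty, take that $\ell_i$ to be $1$ and the others to be $0$.

Otherwise, use barycentric coordinates on $F$, and let $P_i$ be the set of coordinate vectors of $\operatorname{conv}(S_i\cap F)$. Points with coordinates $\alpha$ and $\beta$ are at distance at most $R\|\alpha-\beta\|$. Hence $\sum_{i\in T}\|\alpha-\beta_i\|\ge\rho/R$ for every coordinate vector $\alpha$ and all $\beta_i\in P_i$. By the minimax theorem there are vectors $u_i$ with $\|u_i\|_\infty\le1$ such that $\sum_i\langle u_i,\alpha-\beta_i\rangle\ge\rho/R$ for all these choices. Setting $\ell_i(\alpha)=\langle u_i,\alpha\rangle-\max_{\beta\in P_i}\langle u_i,\beta\rangle$ proves the claim.

Now lower each vertex value of each $\ell_i$ by any amount in $[0,\eta]$. The result is a separator that satisfies every cut made so far. So $V_\tau$ contains a cube of side $\eta$, and $\tau=(F,T)$ is live. Its centroid satisfies $\sum_i\hat\ell_{\tau,i}\ge0$ on $F$, which gives $F\cap\bigcap_{i\in T}U_i=\emptyset$. By Lemma 3.5, the sets $E_i$ cover $G$. ∎

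**Theorem 3.8.** *Run Simplex Search on every frame, and return the cheapest of $x^-$ and the negative queries. For arbitrary convex detectors, the output has cost at most $\mathrm{MAC}_\rho+\rho$. Under (1), the choice $\rho=\epsilon r/2$ yields an $\epsilon$-IMAC with*
$$O\!\left(k^2\,8^k\binom Dk\log\frac{k\kappa}{\epsilon}\right)\text{ queries.}$$

*Proof.* If $\mathrm{MAC}_\rho>R$, then $x^-$ meets the first bound. Otherwise the sparse instance $y$ of Lemma 3.1(a) lies in one of the simplices $G$. For $i\ge1$ we have $\operatorname{conv}S_i\subseteq K_i$, so $y$ is at distance at least $\rho$ from this hull. By Lemma 3.7, $y$ is within $\rho$ of $\operatorname{conv}S_0$. Cost is linear on $G$, so some point of $S_0$ has cost at most $\|y\|+\rho$.

Under (1), Lemma 3.1(b) and $r\le\mathrm{MAC}$ give $\mathrm{MAC}_\rho+\rho\le(1+\epsilon)\mathrm{MAC}$. The query count follows from Lemma 3.7. ∎

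#### 3.2.3 Lower Bound

For one detector, Nelson et al. share work between directions and beat a separate binary search on each. We show that no such saving is possible once $k\ge2$. The defender hides an independent point on each of about $D^k$ faces, and the adversary must locate a constant fraction of these points.

**Theorem 3.9.** *If $\kappa\ge5$ and $\epsilon\le1/(18k^5)$, the query complexity exceeds*
$$\frac1{32}\left(\frac Dk\right)^k\log_2\frac1{18k^5\epsilon},$$
*even with all verdicts.*

*Proof.* Scale so that $r=1/4$ and $R>1$. All detectors will lie in $B^1$, so $x^-$ is negative.

Split the features into $k$ blocks, each of size at least $\lfloor D/k\rfloor$. Let $\mu_i(x)$ be the cost of $x$ within block $i$. A *rainbow face* is $F=\operatorname{conv}\{v_1,\dots,v_k\}$, where $v_i$ is an axis vector in block $i$. The number $m$ of rainbow faces is at least $(D/k)^k$ and is divisible by $4$.

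*Hidden points.* The *candidates* on $F$ are the points $\sum_j(\frac1k+u_j)v_j$, where $u_1,\dots,u_{k-1}$ are multiples of $9k^2\epsilon$ in $[0,\frac1{2k^3}]$ and $\sum_ju_j=0$. Each face has $M\ge(18k^5\epsilon)^{1-k}$ candidates, and all their weights are within $\frac1{2k^2}$ of $\frac1k$.

Call a point *near* a candidate if it is within $8k^2\epsilon$ of it. Distinct candidates are at least $18k^2\epsilon$ apart on one face, and at least $1/k$ apart on different faces. So no point is near two candidates. Choose one candidate $p_F$ on each rainbow face, independently and uniformly.

*The base ensemble.* Put $\theta=1-\frac1k-\frac1{k^2}\ge\frac14$, and define
$$H_i=\Big\{x\in B^1:\sum_{j\ne i}\mu_j(x)\le\theta\Big\},\qquad K_i=\operatorname{conv}\big(H_i\cup\{p_F:F\text{ rainbow}\}\big).$$
These compact sets contain $B^r$. We claim that the $K_i$ cover $B^1$. An uncovered point would have positive margin. By Lemma 3.1(a) and scaling, it therefore suffices to cover the unit-cost points with at most $k$ nonzero features.

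If such a point vanishes on a block, then some $\mu_i\ge\frac1{k-1}\ge1-\theta$, and the point lies in $H_i$. Otherwise it lies on a rainbow face $F$, on a segment from $p_F$ to a boundary point of $F$. That boundary point vanishes on a block and so lies in some $H_i$. The segment then lies in $K_i$, which proves the claim.

*The planted ensemble.* Choose a uniform rainbow face $F^*$ with vertices $v_1,\dots,v_k$. Write $p=p_{F^*}$, and define
$$\phi_i(x)=\sigma(x)+\sum_{j\ne i}\langle v_j,x\rangle,\qquad K_i'=\{x\in K_i:\phi_i(x)<\phi_i(p)-2\epsilon\}.$$
On $H_i$ we have $\phi_i\le1+\theta$. At any other hidden point $p_F$, each of the two terms of $\phi_i$ misses at least one weight, so
$$\phi_i(p_F)\le2\left(1-\tfrac1k+\tfrac1{2k^2}\right)\le1+\theta .$$
On the other hand, $1+\theta+\frac1{2k^2}\le\phi_i(p)\le2$. Three facts follow.

1. $K_i'\supseteq H_i\supseteq B^r$, so (1) holds.
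2. The point $(1-\epsilon)p$ lies in no $K_i'$. Every $\epsilon$-IMAC of the planted ensemble therefore lies in $B^1$, and hence in some $K_i\setminus K_i'$.
3. A point of $K_i\setminus K_i'$, written as a convex combination of the generators of $K_i$, puts weight at least $1-4k^2\epsilon$ on $p$. It is therefore near $p$.

Fix the algorithm's coins. Say that it *locates* $F$ if, when run on the base ensemble, it queries a point near $p_F$. Let $Z$ be the number of located faces. By facts 2 and 3, the algorithm can succeed on the planted ensemble only if it locates $F^*$. Since $F^*$ is independent of the base ensemble, the success probability is at most $\mathbb E[Z]/m$.

*Counting transcripts.* Put $z=m/4$, and suppose $Q\le z\log_2M/(4k)$. There are at most $2^{kQ}\le M^{z/4}$ response sequences, and each determines a list of queries. For one fixed list, let $q_F$ be the number of candidates on $F$ that are near a query. Then $\sum_Fq_F\le Q$. By independence, the list is near at least $z$ hidden points with probability at most $(Q/M)^z/z!$. A union bound over the lists gives
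$$\Pr[Z\ge z]\le M^{z/4}\left(\frac{eQ}{zM}\right)^z\le\left(\frac{e\log_2M}{8M^{3/4}}\right)^z\le\left(\frac1{6\ln2}\right)^z<\frac14 .$$
Hence $\mathbb E[Z]/m<1/2$. A successful algorithm thus needs $Q>m\log_2M/(16k)$, and $(k-1)/k\ge1/2$ gives the stated bound. ∎

For fixed $k$ and $\kappa$, Theorems 3.8 and 3.9 give $\Theta(D^k\log(1/\epsilon))$. Up to a constant factor, one reason chosen by the defender is as useful to the adversary as all the verdicts.

### 3.3 $\epsilon$-IMAC Search for Large Ensembles

The preceding lower bounds need $\epsilon$ to be small in terms of $k$. We now let the two vary independently.

**Theorem 3.10.** *Fix $\kappa\ge5$. Let $k\ge1$, $\epsilon\le1/100$, and $s^*=\min\{k,\epsilon^{-2}\log_2(2+k\epsilon^2)\}$. If $D\ge\max\{(s^*)^2,1/\epsilon\}$, then the query complexity is $D^{\Theta(s^*)}$ under each of the three kinds of feedback. The implied constants depend only on $\kappa$.*

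*Proof of the upper bound.* If $s^*=k$, apply Theorem 3.3. Otherwise we construct a different adequate set for Sweep, whose analysis holds for every $k$.

We use the following discrepancy bound (Spencer, 1985; Gluskin, 1989). There is an absolute constant $c$ such that any $n$ vectors in $[-1,1]^k$ have a signed sum of $\ell_\infty$ norm at most $c\sqrt{n\log(2+k/n)}$.

Take $\rho$ and $C$ as in Section 3.1, and let $y$ attain $\mathrm{MAC}_\rho$. Separating $K_i$ from the open $\rho$-ball around $y$ gives $a_i$ with $\|a_i\|_\infty=1$ and $\langle a_i,x\rangle\le\langle a_i,y\rangle-\rho$ on $K_i$. Let $\mathbf A$ be the matrix with rows $a_i$. Then $Cw$ is negative whenever
$$\|\mathbf A(w-y/C)\|_\infty<\epsilon/(5\kappa).\tag{2}$$

Fix an integer $s$. For large $j$, the point $y/C$ is arbitrarily close to the average of a list of $2^js$ axis vectors whose signs agree with those of $y$. We halve this list repeatedly. Given $2n$ entries, arrange them in pairs $(v,v')$ and apply the discrepancy bound to the vectors $\mathbf A(v-v')/2$. Keep the member of each pair that its sign selects. The image of the average under $\mathbf A$ moves by at most $c\sqrt{\log(2+k/n)/n}$ in $\ell_\infty$.

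When $s$ entries remain, the total movement is at most $4c\sqrt{\log(2+k/s)/s}$. Their average $w$ therefore satisfies (2) for some $s=O(\kappa^2\epsilon^{-2}\log(2+k\epsilon^2))$ that does not depend on the ensemble. The unit-cost averages of $s$ axis vectors thus form an adequate set of size at most $(2D)^s$. ∎

#### 3.3.1 Lower Bound

We use a small family of sign vectors that detects every imbalance. The construction is a standard combination of a random embedding of $\ell_2$ into $\ell_1$ with blockwise sign changes.

**Lemma 3.11.** *For integers $b,m\ge1$ there is a set $\Gamma\subseteq\{\pm1\}^{bm}$ of size at most $100b2^m$ such that every $z\in\mathbb R^{bm}$ has some $g\in\Gamma$ with $\langle g,z\rangle\le-\|z\|/(2\sqrt b)$.*

*Proof.* Draw $N=100b$ independent uniform vectors $h_i\in\{\pm1\}^b$. Khintchine's inequality gives $\mathbb E|\langle h_1,u\rangle|\ge\|u\|_2/\sqrt2$ (Szarek, 1976). With independent random signs $\xi_i$, symmetrization and contraction (Ledoux and Talagrand, 1991) give
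$$\mathbb E\sup_{\|u\|_2=1}\Big(\mathbb E|\langle h_1,u\rangle|-\frac1N\sum_i|\langle h_i,u\rangle|\Big)\le\frac2N\,\mathbb E\Big\|\sum_i\xi_ih_i\Big\|_2\le2\sqrt{\frac bN}=\frac15 .$$
So for some draw, every $u\in\mathbb R^b$ satisfies $\frac1N\sum_i|\langle h_i,u\rangle|\ge\|u\|_2/2\ge\|u\|/(2\sqrt b)$.

Let $\Gamma$ consist of all concatenations $(\pm h_i,\dots,\pm h_i)$ of $m$ signed copies of one $h_i$. Split $z$ into $m$ pieces $z^{(l)}$ and sum the last inequality over them. Some $i$ then has $\sum_l|\langle h_i,z^{(l)}\rangle|\ge\|z\|/(2\sqrt b)$. Choose the signs to make every term nonpositive. ∎

*Proof of the lower bound in Theorem 3.10.* We allow all verdicts, and scale so that $r=1/4$ and $R>1$.

First let every detector be $B^1\cap\{x:\langle v,x\rangle<1-\epsilon\}$ for one random axis vector $v$, with reference detectors $B^1$. Lemma 2.1 shows that more than $D$ queries are needed. This settles the case $k<200$.

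For $k\ge200$, set
$$b=\min\left\{\lfloor(100\epsilon)^{-2}\rfloor,\lfloor k/200\rfloor\right\},\qquad m=\left\lfloor\log_2\frac k{100b}\right\rfloor,\qquad s=bm .$$
For either value of $b$ we have $s^*/10^5\le s\le s^*/100$. Lemma 3.11 gives a set $\Gamma\subseteq\{\pm1\}^s$ with $|\Gamma|\le k$. We use one detector for each $g\in\Gamma$, with repetitions if necessary.

*The reference ensemble.* Split the features into $s$ blocks of size at least $\lfloor D/s\rfloor$, with block costs $\mu_j(x)$. Define the convex function $\Delta(x)=\sum_j\max\{\mu_j(x)-1/s,\,0\}$. For $g\in\Gamma$, let $\omega_g=\frac1s\sum_j(2+g_j)\in[1,3]$ and
$$K_g=\Big\{x\in B^1:\ \sum_j(2+g_j)\mu_j(x)+\frac{\Delta(x)}{\sqrt b}\le\omega_g\Big\}.$$
Each $K_g$ is convex and contains $B^{1/4}$.

If $\|x\|=1$, the vector $z=(\mu_j(x)-1/s)_j$ has sum $0$ and norm $2\Delta(x)$. Lemma 3.11 gives $g$ with $\sum_j(2+g_j)z_j\le-\Delta(x)/\sqrt b$, which says that $x\in K_g$. Since each $K_g$ contains the origin, these sets cover $B^1$.

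*The random ensemble.* Choose an axis vector $v_j$ in each block, independently and uniformly. Define
$$\phi_g(x)=\sum_j(2+g_j)\langle v_j,x\rangle,\qquad K_g'=\{x\in K_g:\phi_g(x)<(1-\epsilon)\omega_g\}.$$
On $B^{1/4}$ we have $\phi_g\le3/4$, so (1) holds. The point $\frac{1-\epsilon}s\sum_jv_j$ is negative. Every $\epsilon$-IMAC therefore lies in $B^1$ and is exposing.

Let $x$ be exposing, say $x\in K_g\setminus K'_g$. Since $\langle v_j,x\rangle\le\mu_j(x)$, the two defining inequalities give $\Delta(x)\le3\epsilon\sqrt b\le0.03$. Let $J=\{j:\langle v_j,x\rangle\ge\frac1{2s}\}$. Then
$$(1-\epsilon)\omega_g\le\phi_g(x)\le\frac{\omega_g}2+3\left(\frac{|J|}{2s}+\Delta(x)\right),$$
which forces $|J|\ge s/4$.

For a fixed $x\in B^1$, at most $2s$ axis vectors $v$ have $\langle v,x\rangle\ge\frac1{2s}$. Each block has at least $D/s$ axis vectors. So $|J|$ is a sum of independent indicators with mean at most $2s^2/D$. With $t=\lceil s/4\rceil$,
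$$\Pr[|J|\ge t]\le\frac{(2s^2/D)^t}{t!}\le\left(\frac{8es}D\right)^{t}\le D^{-s/8},$$
where we used $8es\le s^*\le\sqrt D$. By Lemma 2.1 and the first construction, the query complexity exceeds $\max\{D,\frac12D^{s/8}\}=D^{\Omega(s^*)}$. ∎

For example, at fixed accuracy an ensemble of $D$ detectors takes $D^{\Theta(\log D)}$ queries to evade.

### 3.4 $\epsilon$-IMAC Search for Mixed Ensembles

It remains to consider ensembles that contain both kinds of convex-inducing classifier. Each kind can be evaded efficiently on its own, but one of each is already hard.

**Theorem 3.12.** *Consider two detectors that both fire on $B^r$, one with a convex positive class and one with a convex negative class. For $D\ge2$, $\kappa=10$ and any $\epsilon\le1$, the query complexity exceeds $\frac12e^{9(D-1)/32}$, even with all verdicts.*

*Proof.* Write $x=(u,h)$ with $u\in\mathbb R^n$ and $n=D-1$. Take $r=1/2$ and $x^-=(0,5)$. Let $P=[-\frac1n,\frac1n]^n$, and let $P'$ be the convex hull of $P$ and $\{u:\|u\|\le\frac12\}$.

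The second detector has negative class $P\times[1,\infty)$. In the reference ensemble, the first detector has positive class $K=P'\times(-\infty,5)$. In the random ensemble it has positive class $K_\xi=K\cap\{\langle\xi,u\rangle<3/4\}$, for a uniform $\xi\in\{\pm1\}^n$. All of these detectors fire on $B^r$.

The point $(\xi/n,1)$ is negative and has cost $2$. Every $\epsilon$-IMAC therefore has $h\le4$ and $u\in P$. It thus lies in $K\setminus K_\xi$ and is exposing.

For a fixed $(u,h)\in K$, write $u$ as a convex combination of some $u'\in P$ and a vector of norm at most $1/2$. Exposure requires $\langle\xi,u'\rangle\ge3/4$. Since $\|u'\|_2^2\le1/n$, Hoeffding's inequality bounds the probability of this by $e^{-9n/32}$. Lemma 2.1 completes the proof. ∎

## 4 CONCLUSIONS & FUTURE WORK

The worst-case difficulty of evading an ensemble of convex-inducing classifiers depends on which classes are convex. Convex negative classes merge into a single convex-inducing classifier. Convex positive classes cost the adversary a factor of $D$ each at high accuracy, with diminishing returns beyond $k\approx\epsilon^{-2}$. One class of each kind makes evasion exponentially hard. For a fixed number of convex positive classes, reporting which detector fired leaves the exponent of $D$ unchanged, but reduces the dependence on accuracy from polynomial to logarithmic.

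Two gaps remain in our bounds. First, the dependence on $\kappa$ is tight for fixed $k$ only with labels. The disjoint notches of Theorem 3.4 force $\Omega(\log\kappa)$ queries under any of our feedback models, since $Q$ queries allow at most $2^{kQ}$ outputs. We do not know whether this term must be multiplied by $D^k$, as it is in Theorem 3.8. Second, Theorem 3.10 determines the exponent only up to a constant factor.

Our hard ensembles are also designed by the defender rather than learned from data. Can a training procedure produce ensembles that are comparably hard to evade while remaining accurate?
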